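# A unified query threshold for strongly convex minimization over non-convex $\ell_p$ balls and other separable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto an $\ell_p$ ball usually serves as one step in minimizing some other loss. We determine how much it can deliver when the ball is not convex. Consider a smooth, strongly convex loss with condition number $\kappa>1$, accessed through values and gradients, and a constraint $\sum_{i=1}^d\psi(x_i)\le b$. Here $\psi\ge0$ is any continuous penalty on blocks of fixed size that vanishes exactly at the origin. We identify the factor by which $b$ must be enlarged for an algorithm to match the constrained optimum. It is the worst-case cost, in expected penalty, of dividing the variance of a random block by $\kappa$ while keeping its mean. Below this factor, every randomized algorithm needs a number of queries exponential in $d$ to reach a fixed accuracy, even if exact projections are free. At this factor, if it is finite, a method built on the univariate dual of Won, Lange and Xu needs a number of queries independent of $d$, provided one block is not charged to the budget. For $0<p<1$, the critical enlargement of the radius is $\kappa^{1/p-1}$ for the $\ell_p$ ball, and $1+(2^{1/p-1}-1)(\sqrt2-\sqrt{1+1/\kappa})/(\sqrt2-1)$ for the $\ell_{1,p}$ ball with two tasks. In both cases any fixed larger factor is attained with polynomially many queries and every block charged.

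## 1 Introduction

Our aim is to find the limits of non-convex projection as a tool for the constrained problem

$$
\phi^\star=\min_{x=(x_1,\dots,x_d)}\phi(x)\quad\text{subject to}\quad \Psi(x)\triangleq\sum_{i=1}^d\psi(x_i)\le b. \tag{C}
$$

Each block $x_i$ lies in $\mathbb R^k$, and $b>0$. The penalty $\psi$ is continuous, with $\psi(0)=0$ and $\psi>0$ elsewhere. Taking $k=1$, $\psi(u)=|u|^p$ and $b=r^p$ gives the $\ell_p$ ball of radius $r$. Taking $\psi(u)=\|u\|_p$ and $b=r$ gives the $\ell_{1,p}$ ball of multi-task learning with $k$ tasks. A norm without a subscript is Euclidean.

When $\phi(x)=\frac12\|x-y\|^2$, problem (C) is a projection. Won, Lange and Xu (2022) treat convex and non-convex $\ell_p$-ball projections together through the univariate dual

$$
\max_{\mu\ge0}\ g(\mu),\qquad g(\mu)\triangleq\min_x\Big\{\tfrac12\|x-y\|^2+\mu(\Psi(x)-b)\Big\}. \tag{D}
$$

They maximize $g$ by Newton's method if $p>1$ and by bisection if $p<1$, where a duality gap can occur. Other losses are then handled by gradient methods that call this routine at every step. For $p\ge1$ this solves (C) for smooth convex losses. For $p<1$ one may ask what can still be guaranteed, and whether closing the duality gap would improve the guarantee.

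We answer both questions for the class $\mathcal F_\kappa$ of differentiable losses satisfying

$$
\tfrac12\|z-x\|^2\le\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle\le\tfrac\kappa2\|z-x\|^2\qquad\text{for all }x,z. \tag{1}
$$

Up to scaling, these are the smooth, strongly convex losses with condition number at most $\kappa$. Projection is the case $\kappa=1$, and we assume $\kappa>1$ throughout. An algorithm knows $\psi$, $b$ and $\kappa$, and learns about $\phi$ through *queries* $x\mapsto(\phi(x),\nabla\phi(x))$. Only queries are counted. A point $x$ is *$\epsilon$-accurate* if

$$
\phi(x)\le\phi^\star+\epsilon\Delta,\qquad \Delta\triangleq\phi(0)-\min\phi,
$$

where the last minimum is unconstrained. We ask for which $\rho\ge1$ one can find an $\epsilon$-accurate point within the enlarged budget $\rho b$.

The answer depends on a moment problem for a single block. All random vectors below take finitely many values, and $\operatorname{Var}Z=E\|Z-EZ\|^2$. Call $X$ a *$\kappa$-reduction* of $Z$ if $EX=EZ$ and $\operatorname{Var}X\le\operatorname{Var}Z/\kappa$. Define

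$$
\rho_\psi(\kappa)\triangleq\sup_{Z\not\equiv0}\ \inf\Big\{\frac{E\psi(X)}{E\psi(Z)}:\ X\text{ is a }\kappa\text{-reduction of }Z\Big\}, \tag{V}
$$

where $Z$ ranges over random vectors in $\mathbb R^k$.

Our main result is that $\rho_\psi(\kappa)$ is a sharp threshold for every such $\psi$. If $\rho<\rho_\psi(\kappa)$, then $e^{\Omega(d)}$ queries are needed for some fixed $\epsilon>0$. This remains true when a small constant fraction of the blocks is not charged to the budget. If $\rho\ge\rho_\psi(\kappa)$, then $\lceil16\kappa^2/\epsilon\rceil$ queries suffice when one block is not charged. The algorithm uses the constraint only through (D), whereas the lower bound allows unlimited computation between queries. Hence no better projection routine can lower the factor.

For $0<p<1$ we evaluate (V) in the two settings above:

$$
\begin{aligned}
\ell_p\text{ ball:}\quad&\rho_\psi(\kappa)=\kappa^{1-p},\quad\text{a factor }\kappa^{1/p-1}\text{ in the radius};\\
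\ell_{1,p}\text{ ball, two tasks:}\quad&\rho_\psi(\kappa)=1+(2^{1/p-1}-1)\,\frac{\sqrt2-\sqrt{1+1/\kappa}}{\sqrt2-1}.
\end{aligned}
$$

For these balls the uncharged block can be avoided with polynomially many queries, at any fixed factor above the threshold. The closest earlier results concern the cardinality constraint. They either restrict the algorithm to iterated thresholding (Liu and Barber, 2020) or determine the exponent of $\kappa$ under a complexity hypothesis (Lin, Mirrokni and Woodruff, 2026).

Section 2 records basic properties of (V) and (D). Section 3 presents the algorithm and Section 4 the lower bound. In Section 5 we evaluate the threshold for $\ell_p$ and $\ell_{1,p}$ balls. Section 6 reviews earlier work and shows by an example that projected gradient descent does not attain the threshold.

## 2 Solving a relaxed projection via the univariate dual

### 2.1 Basic properties of the threshold

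A constant $Z$ is its own only $\kappa$-reduction, so $\rho_\psi(\kappa)\in[1,\infty]$. The value $1$ characterizes convexity, however close $\kappa$ is to $1$.

**Proposition 1.** *For every $\kappa>1$, we have $\rho_\psi(\kappa)=1$ if and only if $\psi$ is convex.*

*Proof.* If $\psi$ is convex, take $X\equiv EZ$ and use Jensen's inequality.

Conversely, let $\rho_\psi(\kappa)=1$, and fix $Z$ and $\eta>0$. Starting from $X_0=Z$, choose a $\kappa$-reduction $X_j$ of $X_{j-1}$ with $E\psi(X_j)\le(1+2^{-j}\eta)E\psi(X_{j-1})$. Then $X_j\to EZ$ in probability. Since $\psi$ is continuous and nonnegative,

$$
\psi(EZ)\le\liminf_jE\psi(X_j)\le e^\eta E\psi(Z).
$$

Letting $\eta\downarrow0$ proves convexity. $\square$

### 2.2 The univariate dual

Write $\Psi^{(s)}(x)$ for the sum $\Psi(x)$ with its $\lfloor s\rfloor$ largest terms omitted. Although (D) may fail to give the projection, it always solves the version in which the budget holds only in expectation. It also gives a deterministic point that is at least as close to $y$ and is feasible apart from one block. This is the one-constraint case of the Shapley–Folkman argument (Aubin and Ekeland, 1976; Udell and Boyd, 2016). We include the short proof.

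**Proposition 2.** *For every $y$ and $b>0$ there are $\omega\ge0$, a random vector $W=W(y,b)$ with at most two values, and a point $x^+=x^+(y,b)$ such that*

$$
E\Psi(W)\le b,\qquad\Psi^{(1)}(x^+)\le b,\qquad\tfrac12\|x^+-y\|^2\le\tfrac12E\|W-y\|^2=g(\omega).
$$

*Moreover, every random vector $Z$ satisfies*

$$
g(\omega)\le\tfrac12E\|Z-y\|^2+\omega\,(E\Psi(Z)-b). \tag{2}
$$

*Proof.* Inequality (2) follows by averaging the definition of $g$.

Let $M(\mu)$ be the set of minimizers defining $g(\mu)$. It is nonempty, it is a Cartesian product over the blocks, and its graph is closed by continuity. Comparison with $x=0$ shows that its elements satisfy $\|x-y\|\le\|y\|$ and $\mu\Psi(x)\le\frac12\|y\|^2$. Hence

$$
\omega=\inf\{\mu\ge0:\ \Psi(x)\le b\text{ for some }x\in M(\mu)\}
$$

is finite, and by compactness some $x'\in M(\omega)$ has $\Psi(x')\le b$. If $\omega=0$ or $\Psi(x')=b$, take $W\equiv x^+=x'$.

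Otherwise, letting $\mu\uparrow\omega$ gives $x''\in M(\omega)$ with $\Psi(x'')\ge b$. Change $x'$ into $x''$ one block at a time. All the intermediate points lie in $M(\omega)$, and two consecutive ones satisfy $\Psi(x^-)<b\le\Psi(x^+)$. They differ in one block, so $\Psi^{(1)}(x^+)\le b$. Let $W$ be their mixture with $E\Psi(W)=b$. Since

$$
\tfrac12\|x^\pm-y\|^2=g(\omega)-\omega(\Psi(x^\pm)-b),
$$

the remaining claims follow. $\square$

Averaging the definition of $g(\mu)$ over $W$ shows that $\omega$ solves (D). For the $\ell_p$ ball it is, up to a factor $p$, the multiplier sought by the bisection method of Won, Lange and Xu (2022). We treat (D) as solved exactly, since this takes no queries.

## 3 Attaining the threshold via repeated dual maximization ($\rho\ge\rho_\psi$)

Put $h=\phi-\frac12\|\cdot\|^2$. By (1), $h$ is convex and exceeds its linearization at $x$ by at most $\frac{\kappa-1}2\|z-x\|^2$ at $z$. We extend the loss to random vectors by

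$$
\Phi(Z)\triangleq\phi(EZ)+\tfrac12\operatorname{Var}Z=h(EZ)+\tfrac12E\|Z\|^2,
$$

and minimize $\Phi$ subject to $E\Psi(Z)\le b$. Linearizing $h$ turns this into the problem solved in Proposition 2, so the conditional gradient method applies. One further dual maximization, with the enlarged budget, converts the result into a point.

> **Algorithm 1** (dual conditional gradient)
>
> *Input:* $b$, $\kappa$, $\rho$, and $N\ge1$. Set $Z_0\equiv0$.
>
> *For* $n=0,\dots,N-1$:
>
> 1. Set $m_n=EZ_n$, $\ y_n=m_n-\nabla\phi(m_n)$, and $W_n=W(y_n,b)$.
> 2. Set $G_n=\frac12E\|Z_n-y_n\|^2-\frac12E\|W_n-y_n\|^2$.
> 3. Choose $t_n\in[0,1]$ to minimize $-tG_n+\frac{\kappa-1}2t^2\|EW_n-m_n\|^2$.
> 4. Let $Z_{n+1}$ be the mixture of $Z_n$ and $W_n$ with weights $1-t_n$ and $t_n$.
>
> *Return* $x^+(y,\rho b)$, where $m=EZ_N$ and $y=m-\nabla\phi(m)/\kappa$.

Only $EZ_n$ and $E\|Z_n\|^2$ need to be stored. The $\kappa$-reductions in (V) enter the analysis alone.

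**Proposition 3.** *Let $\phi\in\mathcal F_\kappa$ and $\rho_\psi(\kappa)\le\rho<\infty$. Algorithm 1 makes $N+1$ queries, and its output $x$ satisfies*

$$
\Psi^{(1)}(x)\le\rho b,\qquad\phi(x)\le\phi^\star+\frac{16\kappa(\kappa-1)}{N+2}\,\Delta.
$$

*In particular, $\lceil16\kappa^2/\epsilon\rceil$ queries give an $\epsilon$-accurate output for $0<\epsilon\le1$.*

*Proof.* By induction $E\Psi(Z_n)\le b$, so $G_n\ge0$ by (2). Let $z$ solve (C). Since $h$ is convex and $\nabla h(m_n)=-y_n$,

$$
\begin{aligned}
\phi^\star&\ge h(m_n)-\langle y_n,z-m_n\rangle+\tfrac12\|z\|^2\\
&=\Phi(Z_n)+\tfrac12\|z-y_n\|^2-\tfrac12E\|Z_n-y_n\|^2\ \ge\ \Phi(Z_n)-G_n,
\end{aligned} \tag{3}
$$

where the last step is (2) with $Z\equiv z$. The upper bound on $h$ and the choice of $t_n$ give, for every $t\in[0,1]$,

$$
\Phi(Z_{n+1})\le\Phi(Z_n)-tG_n+\tfrac{\kappa-1}2t^2\|EW_n-m_n\|^2. \tag{4}
$$

Taking $t=0$ shows that $\Phi(Z_n)\le\phi(0)$. Also, (1) implies $\|\nabla\phi(m_n)\|^2\le2\kappa(\phi(m_n)-\min\phi)$. Therefore

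$$
E\|W_n-y_n\|^2\le E\|Z_n-y_n\|^2=\operatorname{Var}Z_n+\|\nabla\phi(m_n)\|^2\le2\kappa(\Phi(Z_n)-\min\phi)\le2\kappa\Delta.
$$

Both $EW_n$ and $m_n$ thus lie within $\sqrt{2\kappa\Delta}$ of $y_n$. Put $e_n=\Phi(Z_n)-\phi^\star$ and $C=4\kappa(\kappa-1)\Delta$. Then (3) and (4) give $e_{n+1}\le(1-t)e_n+Ct^2$. Induction with $t=2/(n+2)$ yields $e_N\le4C/(N+2)$ for $N\ge1$.

It remains to show that $\phi(x)\le\Phi(Z_N)$. By (1), $\phi$ is bounded above by

$$
Q(w)=\phi(m)+\langle\nabla\phi(m),w-m\rangle+\tfrac\kappa2\|w-m\|^2=\text{constant}+\tfrac\kappa2\|w-y\|^2.
$$

Fix $\rho'>\rho$. For each block of $Z_N$, choose a $\kappa$-reduction whose expected penalty is at most $\rho'$ times that of the block. Assemble these independently into a vector $X$. Then $E\Psi(X)\le\rho'b$, and

$$
EQ(X)=\phi(m)+\tfrac\kappa2\operatorname{Var}X\le\Phi(Z_N).
$$

Proposition 2, applied with budget $\rho b$, now gives

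$$
\phi(x)\le Q(x)\le EQ(X)+\kappa\omega(\rho'-\rho)b\le\Phi(Z_N)+\kappa\omega(\rho'-\rho)b,
$$

as well as $\Psi^{(1)}(x)\le\rho b$. Neither $x$ nor $\omega$ depends on $\rho'$, so we may let $\rho'\downarrow\rho$. $\square$

**Remark 1.** The proofs of Propositions 2 and 3 are unchanged if, in (C) and (D), block $i$ is confined to a closed set $K_i\ni0$ and has its own continuous penalty $\psi_i\ge0$ with $\psi_i(0)=0$. The requirement on $\rho$ becomes the following: for every $\rho'>\rho$, each $K_i$-valued $Z$ has a $K_i$-valued $\kappa$-reduction $X$ with $E\psi_i(X)\le\rho'E\psi_i(Z)$.

## 4 Bounding the number of queries via a hidden direction ($\rho<\rho_\psi$)

Any $Z$ that witnesses $\rho<\rho_\psi(\kappa)$ can be turned into a hard instance. The multipliers of the moment problem (V) define an ordinary projection problem, with curvature close to $\kappa$ in all directions. We lower the curvature to nearly $1$ along one direction, which points to a vector of independent copies of $Z$. That vector then beats the solution of the projection problem at the enlarged budget. The change is confined to a cone that a query is exponentially unlikely to hit.

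We use the inequality of Hoeffding (1963): if independent $Y_i$ lie in intervals of lengths $l_i$, then $P\{\sum_i(Y_i-EY_i)\ge t\}\le\exp(-2t^2/\sum_il_i^2)$ for $t>0$.

**Proposition 4.** *Let $1\le\rho<\rho_\psi(\kappa)\le\infty$. There are constants $\beta,\delta,\epsilon>0$, depending only on $\psi$, $\kappa$ and $\rho$, with the following property. Let $d\ge1$ and $b=\beta d$, and consider any randomized algorithm that makes at most $N$ queries. For some $\phi\in\mathcal F_\kappa$, the probability that it returns an $\epsilon$-accurate $x$ with $\Psi^{(\delta d)}(x)\le\rho b$ is at most $(N+4)e^{-\delta d}$.*

*Proof.* **The projection problem.** Choose $Z$ for which the infimum in (V) exceeds $\rho$. Write $m=EZ$, $v=\operatorname{Var}Z$ and $c=E\psi(Z)>0$. We have $v>0$, since otherwise that infimum is $1$. On the convex set $\{(u,s):s\ge\|u-m\|^2\}$, define

$$
F(u,s)=\inf\{E\psi(X):\ EX=u,\ E\|X-m\|^2\le s\}.
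$$

Taking mixtures shows that $F$ is convex. It is nonincreasing in $s$, and $0\le F(u,s)\le\psi(u)$. The point $(m,v/\kappa)$ is interior, so $F$ has a subgradient $(-a_0,-\alpha)$ there, with $\alpha\ge0$. The subgradient inequality at $(u,\|u-m\|^2)$ gives

$$
\psi(u)+\langle a_0,u-m\rangle+\alpha\big(\|u-m\|^2-v/\kappa\big)\ge F(m,v/\kappa)>\rho c\qquad\text{for all }u.
$$

Increasing $\alpha$ by $\eta$ lowers the left side by at most $\eta v/\kappa$. We may therefore assume that $\alpha>0$ and that the infimum of the left side still exceeds $\rho c$. Put $\lambda=1/\alpha$, $a=a_0/\alpha$, and $q(u)=\|u-m\|^2+\langle a,u-m\rangle$. Then, for some $\sigma>0$,

$$
q(u)+\lambda\psi(u)\ge A\triangleq v/\kappa+\lambda\rho c+5\sigma\qquad\text{for all }u. \tag{5}
$$

Set $\beta=c+\sigma/(\lambda\rho)$, and require $\delta\le\sigma/(A+\|a\|^2/4)$. Suppose that $\Psi^{(\delta d)}(x)\le\rho b$. Apply (5) to the charged blocks, and $q\ge-\|a\|^2/4$ to the others. This gives

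$$
\sum_iq(x_i)\ge dA-\delta d\,(A+\|a\|^2/4)-\lambda\rho\beta d\ge(v/\kappa+3\sigma)\,d. \tag{6}
$$

**The perturbation.** For $\gamma\in(0,1)$, put

$$
\kappa'=\frac{\kappa+\gamma}{1+\gamma}\in(1,\kappa),\qquad\theta=1-(1-1/\kappa')(1-\gamma)^2.
$$

Since $\theta\to1/\kappa$ as $\gamma\downarrow0$, we can fix $\gamma$ with $\theta v\le v/\kappa+\sigma$. Write $\bar m=(m,\dots,m)$. For a unit vector $e\in\mathbb R^{kd}$, define

$$
\phi_0(x)=\frac{\kappa'}2\sum_iq(x_i),\qquad H_e(w)=\frac12\big(\langle e,w\rangle-\gamma\|w\|\big)_+^2,\qquad\phi_e(x)=\phi_0(x)-(\kappa'-1)H_e(x-\bar m).
$$

We claim that $\phi_e\in\mathcal F_\kappa$. The function $H_e$ is continuously differentiable. It vanishes, together with its gradient, outside the open convex cone $\mathcal C_e=\{w:\langle e,w\rangle>\gamma\|w\|\}$. Inside the cone, with $\hat w=w/\|w\|$,

$$
\nabla^2H_e(w)=(e-\gamma\hat w)(e-\gamma\hat w)^T-\gamma\,(\langle e,\hat w\rangle-\gamma)\,(I-\hat w\hat w^T).
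$$

There $\|e-\gamma\hat w\|^2=1-2\gamma\langle e,\hat w\rangle+\gamma^2<1$, so $-\gamma I\preceq\nabla^2H_e\preceq I$. A line meets the cone in an interval. Along any line traversed at unit speed, $\phi_e$ is therefore $C^1$ and piecewise $C^2$, with second derivative between $\kappa'-(\kappa'-1)=1$ and $\kappa'+(\kappa'-1)\gamma=\kappa$. This proves (1).

Moreover, $\nabla\phi_e(\bar m)=\frac{\kappa'}2(a,\dots,a)$, and $\nabla\phi_e$ is $\kappa$-Lipschitz. By strong convexity,

$$
\Delta\le\tfrac12\|\nabla\phi_e(0)\|^2\le\tfrac12\kappa^2(\|a\|+\|m\|)^2d.
$$

Take $\epsilon=\sigma/[1+\kappa^2(\|a\|+\|m\|)^2]$, so that $\epsilon\Delta<\sigma d/2$ for every $e$.

**The hidden point.** Let $z=(z_1,\dots,z_d)$ consist of independent copies of $Z$. Put $\xi=z-\bar m$ and $e=\xi/\|\xi\|$, with $e$ any fixed unit vector if $\xi=0$. Then

$$
\frac2{\kappa'}\phi_e(z)=\sum_i\big(\theta\|\xi_i\|^2+\langle a,\xi_i\rangle\big).
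$$

The terms are bounded and independent, with mean $\theta v$. By Hoeffding's inequality, after decreasing $\delta$ if necessary, each of the events

$$
\Psi(z)\le\beta d,\qquad\|\xi\|^2\ge vd/2,\qquad\frac2{\kappa'}\phi_e(z)\le(v/\kappa+2\sigma)\,d \tag{7}
$$

fails with probability at most $e^{-\delta d}$.

Let $D$ be the largest value of $\|Z-m\|$. For a fixed $w\ne0$, the terms $\langle\xi_i,w_i\rangle$ are centered and bounded in absolute value by $D\|w_i\|$. Decreasing $\delta$ once more, we obtain

$$
P\Big\{\langle\xi,w\rangle>\gamma\sqrt{vd/2}\,\|w\|\Big\}\le\exp\Big(-\frac{\gamma^2vd}{4D^2}\Big)\le e^{-\delta d}. \tag{8}
$$

For $w=0$ this event is empty.

**The algorithm.** Fix the random choices of the algorithm and run it on $\phi_0\in\mathcal F_\kappa$. Its queries and its output form a list of at most $N+1$ points that does not depend on $z$. By (7) and (8), with probability at least $1-(N+4)e^{-\delta d}$, all of (7) holds and no listed point lies in $\bar m+\mathcal C_e$.

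In that case the algorithm receives the same answers on $\phi_e$ as on $\phi_0$. It returns the same point $x$, and $\phi_e(x)=\phi_0(x)$. If $\Psi^{(\delta d)}(x)\le\rho b$, then (6) and (7) give

$$
\phi_e(x)-\phi_e(z)\ge\kappa'\sigma d/2>\epsilon\Delta.
$$

Since $z$ is feasible for (C), the output is not $\epsilon$-accurate. The success probability, averaged over $z$ and the random choices, is thus at most $(N+4)e^{-\delta d}$. The same bound then holds for some value of $z$. $\square$

## 5 Evaluating the threshold via moment inequalities ($0<p<1$)

### 5.1 The $\ell_p$ ball

Let $Z$ be a scalar with mean $m\ne0$ and variance $v$. Hölder's inequality gives $(E|Z|)^{2-p}\le E|Z|^p\,(EZ^2)^{1-p}$, and hence

$$
E|Z|^p\ge\frac{|m|^{2-p}}{(m^2+v)^{1-p}}. \tag{9}
$$

Equality holds when $Z$ has only one nonzero value.

**Proposition 5.** *If $k=1$ and $\psi(u)=|u|^p$ with $0<p<1$, then $\rho_\psi(\kappa)=\kappa^{1-p}$.*

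*Proof.* If $m=0$, take $X\equiv0$. Otherwise put $t=(m^2+v/\kappa)/|m|$. Let $X=t\operatorname{sgn}(m)$ with probability $|m|/t$, and $X=0$ otherwise. Then $X$ has mean $m$ and variance $v/\kappa$. By (9),

$$
E|X|^p=\frac{|m|^{2-p}}{(m^2+v/\kappa)^{1-p}}\le\kappa^{1-p}E|Z|^p.
$$

For the converse, let $Z$ be Bernoulli with mean $m$. By (9), every $\kappa$-reduction $X$ has $E|X|^p/E|Z|^p\ge[m+(1-m)/\kappa]^{p-1}$. Let $m\downarrow0$. $\square$

### 5.2 Multi-task learning

Now let $\psi=\|\cdot\|_p$ on $\mathbb R^k$. This penalty is homogeneous of degree one, so lengths can be equalized at no cost. Let $Z$ have mean $m$ and values $z_j$ with probabilities $\pi_j$, and let $\lambda\in[0,1]$. The vectors $\lambda m$ and $(1-\lambda)\pi_jz_j$ sum to $m$. Call the nonzero ones $u_l$, and let $S=\sum_l\|u_l\|$. Let $Z^\lambda$ equal $Su_l/\|u_l\|$ with probability $\|u_l\|/S$, or $Z^\lambda\equiv0$ if $S=0$. Then

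$$
EZ^\lambda=m,\qquad\|Z^\lambda\|=\lambda\|m\|+(1-\lambda)E\|Z\|,\qquad E\|Z^\lambda\|_p=\lambda\|m\|_p+(1-\lambda)E\|Z\|_p. \tag{10}
$$

For two tasks, this construction attains the threshold.

**Proposition 6.** *Let $\psi=\|\cdot\|_p$ on $\mathbb R^k$, with $0<p<1$. If $k=2$, then*

$$
\rho_\psi(\kappa)=1+(2^{1/p-1}-1)\,\frac{\sqrt2-\sqrt{1+1/\kappa}}{\sqrt2-1}. \tag{11}
$$

*For every $k$,*

$$
\Big(\frac{k\kappa}{k+\kappa-1}\Big)^{1/p-1}\le\rho_\psi(\kappa)\le\min\{k,\lceil\kappa\rceil\}^{1/p-1}. \tag{12}
$$

*Proof.* Put $c=2^{1/p-1}-1$, $t_0=1/\sqrt2$ and $\sigma=c/(1-t_0)$.

**A planar inequality.** We first show that every $w\in\mathbb R^2$ with $\|w\|_1=1$ satisfies

$$
\sigma(1-\|w\|)\le\|w\|_p-1\le c\,\frac{1+t_0}{1+\|w\|}. \tag{13}
$$

By symmetry, let $w=\frac12(1+s,1-s)$ with $s\in[0,1]$, and put $f(s)=\|w\|_p-1$. Then $f(0)=c$ and $f(1)=0$. Differentiating and substituting $s=\tanh\tau$ gives

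$$
-\frac{f'(s)}s=(1+c)\,(\cosh p\tau)^{1/p-1}\cdot\frac{\sinh((1-p)\tau)}\tau\cdot\frac\tau{\tanh\tau}.
$$

Each factor is nondecreasing in $\tau>0$, and the product tends to $(1+c)(1-p)$ as $\tau\downarrow0$. Thus $f$ is concave as a function of $s^2$. Comparison with its chord and with its tangent at $0$ gives

$$
c(1-s^2)\le f(s)\le c-\tfrac12(1+c)(1-p)s^2\le c(1-s^2/4).
$$

The last step uses $c/(1+c)=1-2^{1-1/p}\le\min\{1,1/p-1\}\le2(1-p)$.

Now $\|w\|=t_0\sqrt{1+s^2}$. Hence

$$
1-s^2=2(1-\|w\|)(1+\|w\|)\ge\frac{1-\|w\|}{1-t_0},\qquad 1+\|w\|\le1+t_0+\frac{t_0s^2}2\le(1+t_0)\Big(1+\frac{s^2}4\Big).
$$

These two estimates give the two halves of (13).

By homogeneity, $\|u\|_p\ge(1+\sigma)\|u\|_1-\sigma\|u\|$ for all $u\in\mathbb R^2$. So every planar random vector $Y$ with $\|EY\|_1=1$ satisfies

$$
E\|Y\|_p\ge1+\sigma\Big(1-\sqrt{E\|Y\|^2}\Big). \tag{14}
$$

**Lower bound in (11).** Let $Z$ be uniform on the two standard basis vectors, so that $E\|Z\|_p=1$. Every $\kappa$-reduction $X$ has $E\|X\|^2\le(1+1/\kappa)/2$. By (14), $E\|X\|_p$ is at least the right side of (11).

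**Upper bound in (11).** Let $Z$ have mean $m$. If $m=0$, take $X\equiv0$. Otherwise rescale so that $\|m\|_1=1$, which implies $E\|Z\|_p\ge1$.

Put $a=\sqrt{E\|Z\|^2}$. We may assume $a\le1$. Indeed, if $a>1$, replace $Z$ by the vector that equals $\operatorname{sgn}(m_l)$ times the $l$th basis vector with probability $|m_l|$. This keeps the mean and increases neither the variance nor the expected penalty.

Let $t=\|m\|/a$, so that $t_0\le\|m\|\le t\le1$. Define

$$
R(t)=\sqrt{t^2+(1-t^2)/\kappa},\qquad\lambda(t)=\frac{(1-1/\kappa)(1+t)}{1+R(t)}\in[0,1].
$$

Then $\lambda(t)(1-t)=1-R(t)$. By (10), the vector $X=Z^{\lambda(t)}$ satisfies $\|X\|\le aR(t)$. Therefore

$$
\operatorname{Var}X\le a^2R(t)^2-\|m\|^2=\operatorname{Var}Z/\kappa,
$$

and $X$ is a $\kappa$-reduction of $Z$. Next, $1-a\ge t-\|m\|$, so (13) and (14) give

$$
\|m\|_p-E\|Z\|_p\le c\,\frac{1+t_0}{1+\|m\|}-\sigma(t-\|m\|)\le c\,\frac{1+t_0}{1+t}.
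$$

The second step holds because the slope of $t\mapsto c(1+t_0)/(1+t)$ is at least $-c\ge-\sigma$ on $[t_0,1]$. Since $\lambda(t)/(1+t)$ is decreasing, (10) yields

$$
E\|X\|_p-E\|Z\|_p\le\lambda(t)\,c\,\frac{1+t_0}{1+t}\le c\lambda(t_0)\le c\lambda(t_0)\,E\|Z\|_p.
$$

Finally, $1+c\lambda(t_0)=1+c(1-R(t_0))/(1-t_0)$ is the right side of (11).

**Proof of (12).** The choice $X\equiv m$ has $\|m\|_p\le k^{1/p-1}\|m\|_1\le k^{1/p-1}E\|Z\|_p$. Alternatively, let $X$ be the average of $n=\lceil\kappa\rceil$ independent copies $Z_j$ of $Z$. Then $E\|X\|_p\le n^{1/p-1}E\|Z\|_p$, because

$$
\Big\|\sum_jZ_j\Big\|_p\le\Big(\sum_j\|Z_j\|_p^p\Big)^{1/p}\le n^{1/p-1}\sum_j\|Z_j\|_p.
$$

For the lower bound, let $Z$ be uniform on the $k$ basis vectors. Every $\kappa$-reduction $X$ has $E\|X\|^2\le(k+\kappa-1)/(k\kappa)$. With $\vartheta=p/(2-p)$, Hölder's inequality gives

$$
1\le E\|X\|_1\le E\big[\|X\|_p^\vartheta\|X\|^{1-\vartheta}\big]\le(E\|X\|_p)^\vartheta\,(E\|X\|^2)^{(1-\vartheta)/2}.
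$$

The claim follows since $(1-\vartheta)/(2\vartheta)=1/p-1$. $\square$

By (12), the threshold tends to $k^{1/p-1}$ as $\kappa\to\infty$. For integer $\kappa$, it tends to $\kappa^{1/p-1}$ as $k\to\infty$.

### 5.3 Charging every block

The uncharged block in Proposition 3 comes from the duality gap of the last projection. For the two families above, it can be made negligible by guessing the few large blocks of the solution, as in approximation schemes for the knapsack problem.

**Proposition 7.** *Let $\psi$ be $|\cdot|^p$ on $\mathbb R$ or $\|\cdot\|_p$ on $\mathbb R^k$, with $0<p<1$, and let $\rho>\rho_\psi(\kappa)$. For $\phi\in\mathcal F_\kappa$ and $0<\epsilon\le1$, an $\epsilon$-accurate point with $\Psi(x)\le\rho b$ can be found with $O(d^L/\epsilon)$ queries. The exponent $L$ and the implied constant depend only on $p$, $k$, $\kappa$ and $\rho$.*

*Proof.* By homogeneity we may take $b=1$, since replacing $\phi(x)$ by $\phi(rx)/r^2$ preserves $\mathcal F_\kappa$. Write $\rho_\psi=\rho_\psi(\kappa)$, and choose $\eta>0$ with $\rho_\psi(1+\eta)+\eta\le\rho$. Choose $\tau>0$ so that $\psi\le\eta$ on $K_0=\{u:\|u\|\le\tau\}$.

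We first check that $(K_0,\psi)$ meets the requirement of Remark 1 with the factor $\rho_\psi$. Let $Z$ be $K_0$-valued.

- In the scalar case, use the proof of Proposition 5, replacing $t$ by $\tau$ if $t>\tau$. The replacement lowers the variance and gives $E|X|^p=|m|\tau^{p-1}\le E|Z|^p$.
- For $\|\cdot\|_p$, apply (10) with $\lambda=0$ to any $\kappa$-reduction $X$. The result is a $\kappa$-reduction with the same expected penalty. Its length is $E\|X\|\le\sqrt{E\|Z\|^2}\le\tau$.

A feasible point has at most $L=\lfloor1/\min_{\|u\|=\tau}\psi(u)\rfloor$ blocks outside $K_0$. The penalty is uniformly continuous on compact sets and increases with the absolute value of each coordinate. Hence there is a finite family of boxes centered at $0$ such that every $u$ with $\psi(u)\le1$ lies in a box $K$ with $\max_K\psi\le\psi(u)+\eta/(L+1)$.

Enumerate the index sets $J$ with $|J|\le L$, and the choices of boxes $(K_i)_{i\in J}$ with $U=\sum_{i\in J}\max_{K_i}\psi<1+\eta$. For each of these $O(d^L)$ choices, run Algorithm 1 as in Remark 1, with accuracy $\epsilon$, factor $\rho_\psi$ and budget $1+\eta-U$. A block $i\in J$ has domain $K_i$ and penalty zero; here $X\equiv EZ$ serves as the reduction. Every other block has domain $K_0$ and penalty $\psi$. Each output satisfies

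$$
\Psi(x)\le U+\rho_\psi(1+\eta-U)+\eta\le\rho.
$$

A solution of (C) is feasible for the run in which $J$ indexes its blocks outside $K_0$ and the boxes are chosen as above. The output with the smallest loss is therefore $\epsilon$-accurate. $\square$

## 6 Related work

### 6.1 Projected gradient descent for $p<1$

Bahmani and Raj (2013) and Oymak, Recht and Soltanolkotabi (2018) prove recovery guarantees for projected gradient descent with a planted signal and a nearly isometric or random design. Reweighted $\ell_1$-ball methods (Wang, Yang and Jiang, 2021; Yang, Wang and Wang, 2022) come with guarantees of stationarity. Won, Lange and Xu (2022) use projected gradient descent in their compressed sensing experiments. The next example shows that, from an arbitrary starting point, this method needs a strictly larger ball than Proposition 5 requires.

**Proposition 8.** *Let $\psi=|\cdot|^p$ with $0<p<1$, and let*

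$$
1\le\rho<\frac{\kappa^{2-p}}{1+p(\kappa-1)}.
$$

*There are a quadratic loss with extreme Hessian eigenvalues $1$ and $\kappa$, a budget $b$, and a point $x^\circ$ with $\phi(x^\circ)>\phi^\star$, such that the following holds. For every step size $\gamma\in(0,1/\kappa]$, the unique projection of $x^\circ-\gamma\nabla\phi(x^\circ)$ onto $\{\Psi\le\rho b\}$ is $x^\circ$.*

*Proof.* Put $a=2(1-p)$. The weighted arithmetic–geometric mean inequality gives $(1-p)(u/a)+(u/a)^{p-1}\ge2-p$ for $u>0$. Consequently,

$$
\tfrac12u^2-(2-p)u+a^{1-p}|u|^p\ge0\qquad\text{for all real }u, \tag{15}
$$

with equality only at $0$ and $a$. This is the known jump of the proximal map (Marjanovic and Solo, 2012).

Choose positive integers $n,l$ with $\rho\kappa^p\le n/l<\kappa^2/(1+p(\kappa-1))$. For $\eta\in(0,1)$, let

$$
y=\big((2-p)\mathbf 1_n,\ (2-p-\eta)\mathbf 1_l\big),\qquad x^\circ=(a\mathbf 1_n,0),\qquad z=(0,\kappa a\mathbf 1_l),\qquad b=na^p/\rho.
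$$

Then $\Psi(z)\le b$. By (15), the minimizers of $\frac12\|x-y\|^2+a^{1-p}\Psi(x)$ form the set $\{0,a\}^n\times\{0\}^l$. Among them only $x^\circ$ has $\Psi=\rho b$. Hence $x^\circ$ is the unique projection of $y$ onto $\{\Psi\le\rho b\}$. It is then also the unique projection of every point on the segment from $x^\circ$ to $y$.

Let $\phi$ be a quadratic with $\nabla\phi(x^\circ)=\kappa(x^\circ-y)$. Give its Hessian the eigenvalue $1$ along $z-x^\circ$ and $\kappa$ on the orthogonal complement. The gradient step lies on the segment above, and

$$
\phi(z)-\phi(x^\circ)=\kappa\langle x^\circ-y,z-x^\circ\rangle+\tfrac12\|z-x^\circ\|^2=a\big[n(1+p(\kappa-1))-l\kappa^2(1-\eta)\big].
$$

This is negative for small $\eta$. $\square$

The bound in Proposition 8 exceeds $\kappa^{1-p}$ for every $\kappa>1$. As $\kappa\to\infty$, the ratio of the corresponding radii tends to $p^{-1/p}$, which is $4$ at $p=1/2$.

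### 6.2 Relaxed sparsity for $p=0$

Enlarged budgets have been studied mainly for the cardinality constraint. Liu and Barber (2020) show that iterative hard thresholding needs the factor $\kappa^2$, and that the best thresholding operator needs $2\kappa-1$. Proposition 8 follows their method of constructing a bad fixed point, and its bound tends to $\kappa^2$ as $p\downarrow0$. Axiotis and Sviridenko (2021, 2022) obtain the factor $O(\kappa)$ by adaptive regularization. Lin, Mirrokni and Woodruff (2026) rule out any smaller power of $\kappa$ for least squares, under a randomized form of the Small-Set Expansion Hypothesis.

These works use the restricted condition number, which is a weaker assumption than (1). Their penalty is discontinuous and is not covered here. Our bounds, in turn, match exactly, apply to all query algorithms without a complexity hypothesis, and hold for every penalty allowed in (C).

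For $0<p<1$, Ge, Jiang and Ye (2011) and Chen et al. (2014) prove NP-hardness of $\ell_p$ minimization and of $\ell_p$-penalized regression. Chen, Ye and Wang (2019) prove hardness of approximation for a broad class of penalties. These results do not locate a threshold in terms of the condition number.

### 6.3 Randomized relaxations and query lower bounds

Moving a quadratic term into the constraint before convexifying is the idea of the perspective relaxation (Frangioni and Gentile, 2006). Pilanci, Wainwright and El Ghaoui (2015) combine such a relaxation with randomized rounding for sparse learning. Bonnans et al. (2023) apply conditional gradient steps to randomized relaxations of non-convex problems, and the recursion in Proposition 3 is the standard one for that method (Jaggi, 2013). Averaging independent copies, as in (12), is Maurey's argument (Pisier, 1981; Shalev-Shwartz, Srebro and Zhang, 2010).

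Hiding a better solution behind a symmetric function is the approach of Nemhauser and Wolsey (1978) and Vondrák (2013) to submodular maximization. Proposition 4 follows that plan. Its additional ingredient is that the multipliers of the rounding problem (V) supply the symmetric function, which makes the two bounds meet for every $\psi$.

## 7 Discussion

For strongly convex losses accessed through queries, the univariate dual already attains the best enlargement factor. Its duality gap costs a single block. Exact projections cannot lower the factor, whereas replacing projected gradient descent by Algorithm 1 does improve the worst-case guarantee on the $\ell_p$ ball.

Three questions remain open. First, our hard losses are not quadratic, and they cannot be, since $kd+1$ queries determine a quadratic. We therefore make no hardness claim for explicitly given least squares problems. Second, condition (1) covers full-rank or ridge-regularized designs, but not unregularized compressed sensing with fewer measurements than unknowns. Third, for the $\ell_{1,p}$ ball with three or more tasks, the threshold is characterized by (V) and bounded by (12), but we have not found it in closed form.
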